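# From Anonymous Rates to Causal Direction: Which Networks Are Identifiable, and at What Cost?

Claude

*Autonomous unpublished manuscript*

## Abstract

A stationary covariance names its variables but has no arrows, and a list of decay rates has neither names nor arrows. Can the two together reveal which variable drives which? We answer this question for every acyclic Ornstein–Uhlenbeck network, with both the graph and the diagonal diffusion unknown. Generically, the sparsest compatible networks differ by three explicit moves, and a shortest-path test decides which moves are available. All responses between nonadjacent variables are identified. The anonymous list separates strictly more graphs than a known diffusion matrix does, and no test on induced subgraphs of bounded size describes its equivalence classes. The same shortest paths give the statistical cost. At coupling strength $\epsilon$, naming the rate of a node takes order $\epsilon^{-2L}$ snapshots, for an explicit integer $L$. Every $L\ge2$ occurs, and orienting one edge among $n$ variables can take order $\epsilon^{-2n}$ snapshots.

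## 1 Introduction

A destructive assay reports many variables from each cell, but only once. A live recording follows one channel through time and can reveal the system's decay rates, without saying which rate belongs to which variable. Anonymous (2027) asked what these two summaries determine when the graph is supplied. They showed that the drift is generically identified for complete two-layer networks with at least three leaves, and for chains on at least three nodes. They also gave a two-leaf counterexample, and found that assigning the rates on a weakly coupled star takes order $\epsilon^{-4}$ snapshots.

We ask whether the graph needs to be supplied at all. The list alone says nothing about it, since changing the edges of an acyclic drift leaves the spectrum fixed. However, once the list is assigned to the nodes of a candidate graph, every missing edge becomes an equation that the covariance must satisfy. We determine exactly when two candidates impose the same equations, and how nearly they can agree otherwise.

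The paper makes three contributions:

1. **A complete classification.** For every directed acyclic graph (DAG), we list the graphs and rate assignments that the two summaries cannot separate. A sufficient condition extends to networks with feedback.
2. **An exact criterion for named responses.** Only responses between adjacent nodes can be ambiguous, and we determine which ones are.
3. **Matching sample bounds.** We find the weak-coupling exponent for every node of every known DAG. Learning the graph as well costs at most a further factor $\epsilon^{-4}$, and this factor can be necessary.

## 2 Related Work

**Covariance with anonymous rates.** The closest results are Theorems 4 and 19 and Appendix A.12 of Anonymous (2027), summarized above. We use their observation that, at fixed covariance, an acyclic drift is linear in its rates. Browning et al. (2025) explain how partially observed recordings retain eigenvalues.

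**Equivalence of dynamical graphs.** In continuous Lyapunov models (Varando & Hansen, 2020), known diffusion identifies the drift on a known graph without two-cycles (Dettling et al., 2023). Améndola et al. (2025, Theorems 3.3 and 3.7) classify DAGs under known diagonal diffusion. Their equivalence is generated by reversals of *super-covered* edges and is decided by induced subgraphs on four nodes. We borrow their strategy of restricting to induced subgraphs, and identity (14) below is an explicit form of their reversal. Our witness paths resemble the discriminating paths of ancestral graphs (Ali et al., 2009), but have no collider requirement.

**Unknown diffusion.** Covariance can still determine edge signs on a known graph (van Seeventer & Salehkaleybar, 2026). Non-Gaussian cumulants (Recke & Hansen, 2026) and interventions (Salehkaleybar, 2026) can determine the drift up to scale. Here the process is Gaussian and unperturbed.

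## 3 Setting

Consider a stationary process on $n\ge3$ nodes with

$$dX_t=AX_t\,dt+Q^{1/2}dW_t,\qquad A\Sigma+\Sigma A^\top+Q=0, \tag{1}$$

where $Q$ is unknown, positive and diagonal. The graph $G$ has an edge $k\to i$ when $k\ne i$ and $A_{ik}\neq0$. It is acyclic except in Proposition 3. The rates $d_i=-A_{ii}>0$ form the unordered list $\mathcal R$, which is the spectrum of $-A$. We call $M=(G,d)$ a *labelled graph*. The response at horizon $H>0$ is

$$g_{k\to i}(H)=e_i^\top e^{AH}e_k,\qquad k\ne i.$$

An acyclic drift is *compatible* with $(\Sigma,\mathcal R)$ if it has rate list $\mathcal R$ and satisfies (1) for some positive diagonal $Q$. At weak coupling every labelled complete DAG is compatible, so graph recovery requires parsimony. Let $\mathcal F(\Sigma,\mathcal R)$ be the set of compatible drifts with the fewest edges. A quantity is *identified* if it is constant on this set.

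*Generic* means outside a proper algebraic subset, or a proper analytic subset for statements at a fixed horizon. Only the true parameters must be generic. The *skeleton* of $G$ is its underlying undirected graph, $\mathrm{pa}(v)$ is the parent set of $v$, and $\mathrm{ne}[v]$ consists of $v$ and its neighbors.

Write $x$ for the vector of correlations between adjacent nodes. *Weak coupling* means that $x$ is small. The labelled graph, the variances and $x$ then determine the model (Appendix A.1).

## 4 Method

Three-node patterns fix most rates and directions. We isolate the nodes that they miss, and then find the longer patterns that reach those nodes. The existence of such a pattern decides identification, and its length decides the sample size.

### 4.1 Identifying the Graph and Its Rates

An *open triple* is a chain $i\to k\to j$ or a fork $i\leftarrow k\to j$ whose ends $i,j$ are nonadjacent.

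- A node is *shielded* if it belongs to no open triple.
- The ends $u,v$ of an open fork form a *shielded pair* if every open triple meeting $\{u,v\}$ is a fork with these ends.
- A *unit* is a single shielded node or a shielded pair. Distinct units are disjoint.
- A *block* is a maximal set of shielded nodes with the same $\mathrm{ne}[\cdot]$.

A *witness* for a unit $U$ is a path $c,z_0,z_1,\dots,z_m$ in the skeleton with

$$z_0\in U,\qquad z_0,\dots,z_{m-1}\in\mathrm{pa}(c),\qquad z_m\notin\mathrm{ne}[c]. \tag{2}$$

The *depth* $\ell(U)$ is the number of edges in a shortest witness. If no witness exists, $\ell(U)=\infty$ and $U$ is *free*. Breadth-first search within each parent set computes all depths in polynomial time. Depths are at least three, and each block is a clique whose nodes share one depth (Lemma 7).

There are three *free moves*:

1. Permute the rates of the free shielded nodes.
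2. Exchange the two rates of a free pair.
3. Give a block of free nodes another acyclic orientation.

Two labelled graphs are *equivalent* if free moves connect them.

**Theorem 1 (Complete ambiguity).** *For every DAG $G$ and generic parameters on $G$, a labelled DAG with list $\mathcal R$ and at most as many edges as $G$ carries a drift $A'$ with $A'\Sigma+\Sigma A'^\top$ diagonal if and only if it is equivalent to $(G,d)$. That drift is unique, and $\mathcal F(\Sigma,\mathcal R)$ consists of these drifts whose diffusion is positive. At weak coupling all of them qualify, so*

$$|\mathcal F(\Sigma,\mathcal R)|=f!\;2^{p}\prod_{K\text{ free block}}|K|!, \tag{3}$$

*where $f$ counts free shielded nodes and $p$ counts free pairs.*

Thus the graph is generically identified exactly when no free block has two or more nodes. The whole drift is generically identified exactly when $f\le1$ and $p=0$. Supplying the graph removes only the third move, so it does not change this last condition: **whenever the two summaries generically identify the drift on a known DAG, they also do so when the DAG is unknown.** Appendices A.1–A.6 contain the proof.

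### 4.2 Identifying Responses and Allowing Feedback

A *free exchange* is a free move that swaps two rates. For an edge $k\to i$, let $J_{ki}$ consist of $i$ and the component of $k$ in the skeleton induced on $\mathrm{pa}(i)$.

**Theorem 2 (Named responses).** *Fix $k\ne i$ and $H>0$. The response $g_{k\to i}(H)$ is generically identified unless*

*(a) $k$ and $i$ lie in one free block, or*

*(b) $k\to i$ is an edge and some free exchange moves a rate in $J_{ki}$.*

*In these cases it is generically nonidentified at weak coupling, with one exception. It remains identified if (a) fails, the only exchange in (b) swaps $k$ with $i$, and the edge is the only directed path from $k$ to $i$.*

In particular, a response transmitted entirely through intermediate nodes is generically identified in every DAG. The proof is in Appendix A.7.

The definitions of shielded nodes and pairs also apply to cyclic graphs, where the spectrum is no longer the diagonal and may be complex.

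**Proposition 3 (Feedback).** *Let $G$ be a directed graph with no two-cycle, no shielded pair, at most one shielded node, and no two nodes with the same $\mathrm{ne}[\cdot]$. For generic stable parameters on $G$, the covariance and spectrum determine $A$ among all drifts with diagonal diffusion, no two-cycles, and at most as many edges.*

This covers every directed cycle of length at least four (proof in Appendix A.8).

### 4.3 Statistical Cost of Names and Directions

Define the exponent of a node by

$$L(v)=\begin{cases}\ell(U),& v\text{ belongs to a shielded pair }U,\\ \min\{\ell(v),\ \max_{v'\ne v\text{ shielded}}\ell(v')\},& v\text{ is one of several shielded nodes},\\ 2,&\text{otherwise.}\end{cases} \tag{4}$$

The middle case reflects naming by elimination: the deepest shielded node receives whichever rate is left over.

Fix a generic list $\mathcal R$. For each skeleton, fix a nonempty compact set of coupling patterns $\theta$ that avoids the proper algebraic set described in Appendix B. The class $\Theta_\epsilon(G)$ contains all models on $G$ with this list, in any order, with arbitrary variances and with $x=\epsilon\theta$. The data are $N$ independent stationary snapshots. The constants $c_j>0$ below depend only on $n$, the list and the pattern sets.

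**Theorem 4 (Cost of naming a rate).** *Let $G$ be known, and let $P_v(N,\epsilon)$ be the minimax probability over $\Theta_\epsilon(G)$ of giving node $v$ the wrong rate. If $L(v)<\infty$, then for small $\epsilon$ and all $N$,*

$$\tfrac14e^{-c_1N\epsilon^{2L(v)}}\le P_v(N,\epsilon)\le c_2e^{-c_3N\epsilon^{2L(v)}}. \tag{5}$$

*If $L(v)=\infty$, then $P_v\ge1/2$.*

For a small error probability $\delta$, the necessary and sufficient sample size therefore has order $\epsilon^{-2L(v)}\log(1/\delta)$.

Let $L(G)$ be the largest finite $L(v)$, or two if there is none. Put

$$\Lambda(G)=\max\Big(\{4,\ L(G)\}\cup\{\ell(K)+2:\ K\text{ a nonfree block},\ |K|\ge2\}\Big). \tag{6}$$

Every node of such a block has $L(v)=\ell(K)$, so $\Lambda(G)\le L(G)+2$.

**Theorem 5 (Cost of learning the graph).** *One estimator, which is not given the graph, returns a labelled graph equivalent to the truth with error probability at most $c_2e^{-c_3N\epsilon^{2\Lambda(G)}}$ on every $\Theta_\epsilon(G)$, for small $\epsilon$. If $\Lambda(G)>4$, or if $G$ is a three-node chain, the exponent is optimal: each model has an inequivalent alternative against which every test has worst-case error at least $\frac14e^{-c_1N\epsilon^{2\Lambda(G)}}$.*

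Appendix B proves both theorems.

## 5 Examples

**What happens on familiar graphs?** Table 1 evaluates (3). Its first two rows remove the known-graph assumption from the spectral identification results of Anonymous (2027). Every node in these two families has $L(v)=2$, which extends their quartic exponent for stars.

| Graph | Units | Sparsest compatible drifts |
|---|---|---|
| Complete two-layer, at least three leaves | none | $1$ |
| Directed chain | none | $1$ |
| Complete two-layer, two leaves | one free pair | $2$ |
| Collider $1\to3\leftarrow2$ | three free nodes | $6$ |
| Complete DAG | $n$ free nodes in one block | $(n!)^2$ |

Table 1: Generic counts at weak coupling.

**How can covariance reveal a shielded rate?** Take the edges $u\to z$, $w\to z$, $u\to c$ and $z\to c$. Node $u$ is shielded and has the witness $c,u,z,w$. With unit variances, (1) gives

$$\Sigma_{cw}=x_{zw}\,\frac{(d_c+d_z)x_{cz}-(d_c+d_z+2d_u)x_{cu}x_{uz}}{(d_c+d_w)(1-x_{uz}^2)+(d_z+d_w)x_{zw}^2}.$$

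The rate $d_u$ enters multiplied by the three correlations along its witness.

**Is the quartic cost universal?** For $m\ge2$, define a graph $T_m$ on $n=m+3$ nodes by

$$u\to v,\qquad u,v\to z_1,\qquad z_m\to z_{m-1}\to\dots\to z_1,\qquad u,v,z_1,\dots,z_{m-1}\to c.$$

Its only units are $u$ and $v$, and they form a block. Every witness uses all of $c,z_1,\dots,z_m$, so their depth is $m+1$. The drift is generically identified. Yet naming these two rates takes order $\epsilon^{-2(n-2)}$ snapshots, and orienting the edge between them takes order $\epsilon^{-2n}$.

**Can anonymous rates orient more edges than known diffusion?** By (14), reorienting any block preserves the model at fixed diffusion. The list therefore separates every pair of DAGs that known diffusion separates. It also separates $T_m$ from the graph with $u\to v$ reversed, which known diffusion cannot do.

Deleting any node makes these two graphs equivalent, since it removes either the reversed edge or every witness. Hence the four-node criterion of Améndola et al. (2025) has no analogue of any fixed size here.

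## 6 Conclusion

Covariance and an anonymous rate list determine an acyclic network up to three explicit moves. One graph quantity, the length of a shortest witness, controls both the remaining ambiguity and the cost of resolving everything else.

**Limitations.** The results assume an exact list, diagonal diffusion, generic parameters and selection of the sparsest fit. At strong coupling, positivity can exclude some equivalent models. The sample bounds hold at fixed $n$, and their estimator searches over labelled graphs. When $\Lambda(G)=4$, the optimal exponent for graph learning may be smaller. With feedback we prove only a sufficient condition.

## Reproducibility statement

All results are analytical, and no simulations are used. The structural proofs are in Appendix A and the statistical proofs are in Appendix B.

## References

R. A. Ali, T. S. Richardson, and P. Spirtes. Markov equivalence for ancestral graphs. *Annals of Statistics*, 37(5B):2808–2837, 2009.

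C. Améndola, T. Boege, B. Hollering, and P. Misra. Structural identifiability of graphical continuous Lyapunov models. arXiv:2510.04985, 2025.

Anonymous. From covariance to response: What is identifiable, and what should we measure? Under review at ICLR, 2027.

A. P. Browning, M. J. Chappell, H. Rahkooy, T. E. Loman, and R. E. Baker. Exact identifiability analysis for a class of partially observed near-linear stochastic differential equation models. arXiv:2503.19241, 2025.

P. Dettling, R. Homs, C. Améndola, M. Drton, and N. R. Hansen. Identifiability in continuous Lyapunov models. *SIAM Journal on Matrix Analysis and Applications*, 44(4):1799–1821, 2023.

C. O. Recke and N. R. Hansen. Identifiability and estimation in continuous Lyapunov models. arXiv:2603.17142, 2026.

S. Salehkaleybar. One intervention per component is enough: Towards identifiability in linear stochastic dynamics from steady state. arXiv:2609.19955, 2026.

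A. B. Tsybakov. *Introduction to Nonparametric Estimation*. Springer, 2009.

G. van Seeventer and S. Salehkaleybar. Sign identifiability of causal effects in stationary stochastic dynamical systems. arXiv:2603.08311, 2026.

G. Varando and N. R. Hansen. Graphical continuous Lyapunov models. In *Uncertainty in Artificial Intelligence*, pp. 989–998, 2020.

## A Structural identification proofs

A set is *ancestral* if it contains the parents of its members. Each node counts as its own ancestor. Sets of nodes with no common ancestor are independent, because disjoint Brownian motions drive them. The list is generic throughout: its entries are distinct, and the finitely many nonzero rational functions of the rates found below do not vanish under any ordering.

### A.1 Reconstruction and contact order

Fix a DAG $G$, a matrix $\Sigma\succ0$ and any $h\in\mathbb R^n$. There is exactly one matrix $D=A_G(h,\Sigma)$, supported on $G$ with diagonal $-h$, for which $D\Sigma+\Sigma D^\top$ vanishes at adjacent pairs. Indeed, with $P=\mathrm{pa}(i)$, these equations determine the rows in topological order:

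$$D_{iP}=\big(h_i\Sigma_{iP}-[(D\Sigma)_{Pi}]^\top\big)\Sigma_{PP}^{-1}. \tag{7}$$

Let $\rho_G(h,\Sigma)$ collect the entries of $D\Sigma+\Sigma D^\top$ at nonadjacent pairs. Both $D$ and $\rho_G$ are linear in $h$ and rational in $\Sigma$. A labelled graph solves (1) with diagonal diffusion exactly when $\rho_G(d,\Sigma)=0$.

Rescaling coordinates preserves graphs and rates, so take unit variances. Near the identity,

$$D_{ik}=(h_i+h_k)\Sigma_{ik}+O(\|\Sigma-I\|^2),\qquad \rho_{ij}=-(h_i+h_j)\Sigma_{ij}+O(\|\Sigma-I\|^2), \tag{8}$$

for edges $k\to i$ and nonadjacent $i,j$. By the implicit function theorem, $\rho_G(d,\Sigma)=0$ has a unique solution $\Sigma_M(x)$ near $I$ with edge entries $x$. It is analytic in $(d,x)$. Uniqueness gives two properties.

- **(P1)** If $x$ vanishes across a partition of the nodes, then $\Sigma_M(x)$ is block diagonal, and its blocks are those of the induced labelled subgraphs.
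- **(P2)** On an ancestral set $W$, the matrix $\Sigma_M(x)$ restricts to $\Sigma_{M[W]}(x)$.

For $M=(G,d)$ and $M'=(G',d')$ with the same skeleton, define the *contact order* $\omega(M,M')$ as the lowest degree in the Taylor series of $\Sigma_M(x)-\Sigma_{M'}(x)$. It is at least two, and it is infinite when the series vanishes. By (P1),

$$\omega(M,M')\le\omega(M[W],M'[W])\quad\text{for every node set }W. \tag{9}$$

The Jacobian of $\rho_{G'}(d',\cdot)$ in the nonedge entries is invertible by (8). Hence $\omega(M,M')$ is also the order of $\rho_{G'}(d',\Sigma_M(x))$.

### A.2 Three-node constraints

**Lemma 6 (Open triples).** *Let $M,M'$ share their skeleton and list. Suppose that $\omega>4$, or that $G'=G$ and $\omega>2$. Then every induced three-node path has the same orientation in both graphs. Nodes of chains and centers of forks keep their rates, and the ends of a fork keep or exchange theirs. Consequently $d'$ arises from $d$ by permuting the rates of shielded nodes and exchanging rates within shielded pairs.*

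*Proof.* By (9), consider a single path with successive rates $a,b,c$ and edge correlations $s,t$. Solving (1), the correlation between its ends is zero for a collider. For a fork and a forward chain it is, respectively,

$$\frac{a+2b+c}{a+c}\,st,\qquad\frac{(b+c)\,st}{a+c+(a+b)s^2}. \tag{10}$$

Treat the list entries as indeterminates and compare the coefficients of $st$ as reduced fractions. A collider matches only a collider. A fork matches only a fork with the same $b$ and the same set $\{a,c\}$. A chain matches only itself or the reversed chain with $a,c$ exchanged. The latter has $t^2$ in place of $s^2$ in (10), so its contact order is four.

Finally, suppose a node of an open triple changes rate. It then occurs only as a fork end, always opposite the node whose rate it receives. The same holds for that node, so the two form a shielded pair. □

### A.3 The shape of a unit

**Lemma 7 (Units and blocks).** *Let $U$ be a unit, let $C$ be its set of children, and put $S=U\cup\mathrm{pa}(U)$.*

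*(a) The set $C$ is a clique and contains the children of its members. Every node of $S$ is a parent of every node of $C$, and $S$ is a component of the skeleton of $G-C$. For $u\in U$, no node outside $\mathrm{ne}[u]\cup U$ shares an ancestor with $u$.*

*(b) In a shortest witness, $m\ge2$, the path $z_0,\dots,z_m$ is induced, and it begins $z_0\to z_1\leftarrow z_2$. Neither $c$ nor $z_1$ is a shielded node.*

*(c) A node outside a block is a parent of all its members, a child of all, or adjacent to none. The members have equal depth.*

*Proof.* (a) A node $u\in U$ lies in no open chain and centers no open fork. So its children are pairwise adjacent, its parents are parents of its children, its grandchildren are children, and its grandparents are parents.

Suppose $U=\{u,v\}$, with common parent $k$, and let $u\to c$. Then $k\to c$. The triple $c\leftarrow k\to v$ cannot be open, so $c$ is adjacent to $v$. The edge is $v\to c$, because $v$ is not a child of $u$. Thus $u$ and $v$ have the same children.

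A child of a parent of $u$ lies in $\mathrm{ne}[u]\cup U$, since otherwise there is a forbidden fork. Hence the connected set $S$ has no neighbors outside $S\cup C$. Moreover, $\mathrm{ne}[u]\cup U$ contains every ancestor of $u$ and is closed under taking children. This proves the last assertion.

(b) We have $S\cup C\subseteq\mathrm{ne}[c]$, so $z_m\notin S\cup C$. The last node of the path in $S\cup C$ belongs to $C$ and is adjacent to $z_0$. By minimality it is $z_1$, and the path has no chord. Since $z_2\notin C$, we have $z_2\to z_1$. The triple $c\leftarrow z_{m-1}-z_m$ is open, and it contains $z_1$ if $m=2$. If $m\ge3$, the triple $z_1\leftarrow z_2-z_3$ is open.

(c) Suppose $u\to y\to v$ with $u,v$ in one block. Part (a) gives $\mathrm{ne}[u]\subseteq\mathrm{ne}[y]\subseteq\mathrm{ne}[v]$, so the three sets agree. Children of $y$ are children of $u$. They are therefore adjacent to every other node of this set and have no children outside it. Parents of $y$ are parents of $v$, so they have no neighbors outside it. Thus $y$ is in no open triple and belongs to the block, which proves the first claim.

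By (b), a shortest witness for one member has $c$ and $z_1$ outside the block. It therefore gives a witness for every member. □

In particular, reorienting a block amounts to permuting its nodes, and it preserves units, blocks and depths.

### A.4 The leading effect of a rate change

Call $h$ *balanced on $U$* if it is supported on $U$ and, when $U$ is a pair, its entries sum to zero. For a path $\gamma$, let $x^\gamma$ be the product of its edge variables.

**Lemma 8 (Witness expansion).** *Let $h$ be balanced on $U$, and put $\Sigma=\Sigma_M(x)$. If $U$ is free, then $\rho_G(h,\Sigma)=0$. Otherwise $\rho_G(h,\Sigma)$ has no terms of degree below $\ell=\ell(U)$. Its part of degree $\ell$ has one term*

$$-2h_{z_0}\,\kappa_\gamma(d)\,x^\gamma\quad\text{in entry }\{c,z_m\} \tag{11}$$

*for each shortest witness $\gamma=(c,z_0,\dots,z_m)$, where $\kappa_\gamma$ is a nonzero rational function.*

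*Proof.* Put $D=A_G(h,\Sigma)$. By (7), its rows outside $U\cup C$ vanish.

*Entries meeting $U$.* For $u\in U$, equation (7) says that $(DX)_u=-h_u\xi_u$, where $\xi_u=X_u-\mathbb E(X_u\mid X_{\mathrm{pa}(u)})$. If $w\notin\mathrm{ne}[u]\cup U$, then $X_w$ is independent of $\xi_u$ by Lemma 7(a), so $\rho_{uw}=0$. For a pair $\{u,v\}$, every parent of $v$ is either such a node or a parent of $u$. Thus $\operatorname{Cov}(\xi_u,X_v)=\operatorname{Cov}(\xi_u,\xi_v)$, and

$$\rho_{uv}=-(h_u+h_v)\operatorname{Cov}(\xi_u,\xi_v)=0.$$

*Entries meeting $C$.* Let $c\in C$, $w\notin\mathrm{ne}[c]$ and $P=\mathrm{pa}(c)$. Row $w$ of $D$ vanishes, so (7) gives

$$\rho_{cw}=-\sum_{p\in P\cap(U\cup C)}(D\Sigma)_{pc}\,\beta_p,\qquad \beta=\Sigma_{PP}^{-1}\Sigma_{Pw}. \tag{12}$$

By (8), for $u\in U$ and $p\in P\cap C$,

$$(D\Sigma)_{uc}=-h_ux_{uc}+O(|x|^2),\qquad (D\Sigma)_{pc}=\sum_{u\in U}h_ux_{up}x_{uc}+O(|x|^3). \tag{13}$$

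By (P2), $\beta$ involves only edges among the ancestors of $P\cup\{w\}$. These ancestors include neither $c$ nor a child of $c$, so each lies in $P$ or outside $\mathrm{ne}[c]$. By (P1), the edges of every monomial of $\beta_p$ contain a path from $p$ to $w$.

Stop this path at its first node outside $P$. Start it at a node of $U$, prefixing one if it contains none, and then prefix $c$. The result is a witness. Hence every $\beta_p$ in (12) vanishes if $U$ is free. Otherwise its order is at least $\ell-1$ for $p\in U$ and at least $\ell-2$ for $p\in C$. Monomials attaining these bounds are final segments of shortest witnesses.

Fix such a witness, with $u=z_0$ and $w=z_m$. Let $\kappa_\gamma$ be the coefficient of $x_{z_1z_2}\cdots x_{z_{m-1}z_m}$ in $\beta_{z_1}$. To find the corresponding coefficient of $\beta_u$, set $x=0$ off the induced path $z_0,\dots,z_m$. On this path $z_1$ is a collider, so $X_u$ is independent of $X_{z_2},\dots,X_{z_m}$. Row $u$ of $\Sigma_{PP}\beta=\Sigma_{Pw}$ then reads $\beta_u=-x_{uz_1}\beta_{z_1}$. The summands $p=u$ and $p=z_1$ in (12) therefore each contribute $-h_u\kappa_\gamma x^\gamma$. This proves (11).

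*The coefficient is nonzero.* Rename $z_1,\dots,z_m$ as $1,\dots,m$. Let $\sigma_{ab}$ be the coefficient in $\Sigma_{ab}$ of the product of the edge variables from $a$ to $b$. Then $\sigma_{a,a+1}=1$. For $b\ge a+2$, entry $(a,b)$ of (1) gives

$$(d_a+d_b)\sigma_{ab}=\mathbf 1_{\{a+1\to a\}}(d_a+d_{a+1})\sigma_{a+1,b}+\mathbf 1_{\{b-1\to b\}}(d_{b-1}+d_b)\sigma_{a,b-1}.$$

So $\sigma_{ab}$ is zero if a collider lies strictly between $a$ and $b$, and positive otherwise. The Neumann series for $\Sigma_{PP}^{-1}$ yields

$$\kappa_\gamma=\sum_{1=i_0<\dots<i_r=m}(-1)^{r-1}\sigma_{i_0i_1}\cdots\sigma_{i_{r-1}i_r}.$$

Every nonzero summand includes all colliders among its indices. Up to sign, the sum therefore factors into the corresponding sums for the maximal collider-free segments. A one-edge segment contributes one. On a longer segment, let its two end rates decrease to zero. By the recursion, $\sigma$ has a finite positive limit on each proper subsegment and diverges on the whole segment. No factor is identically zero. □

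**Corollary 9 (Order of a relabelling).** *If $h=\sum_Uh_U$, with each $h_U$ balanced on the unit $U$, then $\rho_G(h,\Sigma_M(x))$ has order $\min\{\ell(U):h_U\ne0\}$. When $d+h>0$, this is the contact order of $(G,d)$ and $(G,d+h)$.*

*Proof.* The monomial $x^\gamma$ determines $\gamma$ up to reversal. The reverse of a shortest witness is not a witness, since $z_0$ and $z_m$ are nonadjacent. Thus the terms (11) cannot cancel. The second claim follows from linearity and $\rho_G(d,\Sigma_M)=0$. □

### A.5 Reversing an edge within a block

**Lemma 10 (Block reversal).** *Let $u\to v$ be consecutive in the order of a block. Reversing this edge and keeping all rates gives contact order $\ell(u)+2$.*

*Proof.* Let $G'$ be the reversed graph, $P=\mathrm{pa}(u)$, and $C$ the set of children of $v$. By Lemma 7(c), $\mathrm{pa}(v)=P\cup\{u\}$ and the children of $u$ are $C\cup\{v\}$. Let $a^\top X$ and $b^\top X$ be the residuals of $X_u$ and $X_v$ given $X_P$, and let $T$ be their covariance matrix. Put

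$$\widetilde A=A+\frac{A_{vu}}{T_{vv}}\,\Sigma(ab^\top-ba^\top). \tag{14}$$

By skew-symmetry, $\widetilde A$ satisfies (1) with the same $\Sigma$ and $Q$. The vectors $a,b$ are supported on $P\cup\{u,v\}$. By Lemma 7(a), the vectors $\Sigma a,\Sigma b$ are supported on $\{u,v\}\cup C$, and every node of $P$ is a parent of these nodes. Also $\widetilde A_{vu}=0$. Thus $\widetilde A$ is supported on $G'$. Its rates are

$$\widetilde d=d+\eta(e_u-e_v),\qquad \eta=A_{vu}T_{uv}/T_{vv}=(d_u+d_v)x_{uv}^2+O(|x|^3).$$

Consequently $\Sigma=\Sigma_{(G',\widetilde d)}(x)$, and linearity gives

$$\rho_{G'}(d,\Sigma)=-\eta\,\rho_{G'}(e_u-e_v,\Sigma).$$

Apply Corollary 9 to the units $\{u\}$ and $\{v\}$. The last factor has order $\ell(u)$, since substituting $\widetilde d=d+O(|x|^2)$ does not change its leading terms. □

### A.6 Completeness of the free moves

**Proposition 11 (Contact beyond $\Lambda$).** *Let $M,M'$ share their skeleton and list. If they are equivalent, then $\omega(M,M')=\infty$. Otherwise $\omega(M,M')\le\Lambda(G)$.*

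*Proof.* Corollary 9 and Lemma 10 give the first claim, since consecutive reversals generate all orders of a block. For the second, assume $\omega>\Lambda(G)$. Then $\omega>4$, so Lemma 6 applies.

*Step 1: every reversed edge lies in a block.* Let $u\to v$ in $G$ and $v\to u$ in $G'$. This edge lies in no induced three-node path, so $\mathrm{ne}[u]=\mathrm{ne}[v]$. Suppose one of its ends forms an open triple with nodes $y,w$, and restrict to these four nodes.

Every edge other than $uv$ lies in an induced three-node path, so it has the same direction in both graphs. Since both graphs are acyclic, a common neighbor of $u,v$ is a parent of both or a child of both. The subgraph is thus an open triple with one node doubled. By Lemma 6 its rates agree in $M$ and $M'$, except that $y,w$ may exchange rates when the doubled node centers a fork.

In that fork case, put $K=\{u,v\}$ and $b_y=\Sigma_{KK}^{-1}\Sigma_{Ky}$, and define $b_w$ likewise. Eliminating the edge coefficients from (1) gives

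$$(d_y+d_w)\big(\Sigma_{yw}-b_y^\top\Sigma_{KK}b_w\big)=b_y^\top Q_{KK}b_w.$$

Reversal changes $Q_{KK}$ by $2(d_u+d_v)x_{uv}^2\operatorname{diag}(-1,1)$. It therefore changes $\Sigma_{yw}$ in degree four.

In the other cases, put $\Sigma=\Sigma_M(x)$, $D=A_{G'}(d,\Sigma)-A_G(d,\Sigma)$ and $\tau=(d_u+d_v)x_{uv}$. Then $D\Sigma+\Sigma D^\top$ vanishes at adjacent pairs and equals $\rho'=\rho_{G'}(d,\Sigma)$ at nonadjacent pairs. To first order, $D_{uv}=\tau$, $D_{vu}=-\tau$, and all other entries vanish. For a common neighbor $y$, the edge equations show that the entries of $D$ on the edges $uy$ and $vy$ are $-\tau x_{vy}$ and $\tau x_{uy}$, up to $O(|x|^3)$. An edge disjoint from $\{u,v\}$ has entry $O(|x|^3)$.

If the doubled node is the middle of a chain $w\to u\to y$, this gives

$$\rho'_{yw}=\tau(x_{uy}x_{vw}-x_{vy}x_{uw})+O(|x|^4).$$

If it is an end of the triple $u-y-w$, it gives

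$$\rho'_{uw}=\tau\big(\Sigma_{vw}-\mathbf 1_{\{y\to u\}}x_{vy}x_{yw}\big)+O(|x|^4).$$

Both have order three; for the second, the coefficients of $st$ in (10) are neither zero nor one. By (9), every case contradicts $\omega>4$. So $u,v$ are shielded and lie in one block.

*Step 2: only free units change rates.* By Lemma 6, $h=d'-d$ is a sum of balanced vectors. Suppose it is nonzero on a nonfree unit, and choose such a unit $U$ of least depth. If $U$ is a single node, another shielded node of at least that depth also changes rate. In either case $\ell(U)\le L(G)$ by (4).

Let $W$ be the node set of a shortest witness for $U$. Each edge within $W$ lies in an induced three-node path or meets the unshielded node $c$. So $G[W]=G'[W]$ by Step 1. Shielded nodes stay shielded in $G[W]$. A shielded pair either stays a shielded pair, or its members in $W$ become shielded nodes. Thus $h|_W$ is again a sum of balanced vectors. Corollary 9 and (9) give $\omega\le\ell(U)\le\Lambda(G)$, a contradiction.

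*Step 3: only free blocks change orientation.* After free moves we may assume $d'=d$. Suppose a reversed edge $uv$ lies in a nonfree block. Restrict to $v$ together with a shortest witness for $u$. Apart from $u$, the neighbors of $v$ here are the unshielded nodes $c,z_1$, which are children of both. The restricted graphs therefore differ only in $uv$, whose ends are consecutive in a block. Their depth is unchanged, because a witness in an induced subgraph is a witness in $G$. Lemma 10 and (9) give $\omega\le\ell(u)+2\le\Lambda(G)$, a contradiction. □

*Proof of Theorem 1.* For each DAG $G'$ and each permutation $d'$ of $d$, the residual $\rho_{G'}(d',\Sigma)$ is a rational function of the true parameters. Discard the zero sets of the finitely many residuals that are not identically zero. Rescalings of the matrices $\Sigma_M(x)$, with $d$ and $x$ varying, fill an open set of parameters. So a residual vanishes identically exactly when it vanishes on these matrices.

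If $G'$ omits an adjacency $ij$ of $G$, then (8) gives the nonzero linear term $-(d_i'+d_j')x_{ij}$. Every remaining solution therefore uses all adjacencies of $G$, and the sparsest solutions have its skeleton. Proposition 11 identifies their labelled graphs, and (7) gives uniqueness. Distinct labelled graphs give distinct drifts, since no edge coefficient can vanish. At $x=0$ each diffusion is $2\operatorname{diag}(d')$, so all are positive at weak coupling. Counting the moves gives (3). □

### A.7 Responses

*Proof of Theorem 2.* The responses of equivalent models are analytic on the connected parameter space. It suffices to prove identities at weak coupling, one move at a time. We use

$$e^{A'H}-e^{AH}=\int_0^He^{A'(H-s)}(A'-A)e^{As}\,ds. \tag{15}$$

*Invariance.* Consider a balanced change of rates on a free unit $U$. For $j\in U$, put $K_j=\{j\}\cup\mathrm{pa}(j)$. For $j\in C$, let $K_j$ be the component containing $S$ in the skeleton on $\mathrm{pa}(j)$. Because $U$ has no witness, every outside neighbor of this component is $j$ or a child of $j$. So it is also a component of the skeleton on the proper ancestors of $j$, and it is independent of the other parents.

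It follows that every $K_j$ is ancestral, and that $K_j\subseteq K_i$ when $j\to i$. By (7), row $j$ of $A'-A$ is supported on $K_j$. Entry $(i,k)$ of (15) therefore vanishes unless $i\in U\cup C$ and $k\in K_i$. For $k\ne i$, this forces $k\to i$ and $U\cap J_{ki}\ne\emptyset$.

A reversal in a free block consists of (14) followed by rate changes at $u$ and $v$. The update (14) occupies rows $\{u,v\}\cup C$ and columns $P\cup\{u,v\}$. In both graphs the first set is closed under descendants and the second is ancestral. So (15) is supported on the same rectangle, where every off-diagonal pair satisfies (a) or (b). The set of pairs satisfying (a) or (b) is unchanged by free moves. This proves the first assertion.

*Ambiguity.* It suffices to find a move that changes $A_{ik}$. Indeed, scaling $(A,Q)$ by $s$ makes the response difference $sH(A'_{ik}-A_{ik})+O(s^2)$, so that difference is a nonzero analytic function. This scaling argument follows Anonymous (2027, Appendix A.4).

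In case (a), one order of the block contains the edge $k\to i$ and another does not. In case (b), take an exchange meeting $J_{ki}$, with rate change $h$, and put $D=A_G(h,\Sigma)$. If it moves exactly one of $k,i$, then $D_{ik}\ne0$ by (8).

If it moves neither, take a shortest path $u=z_0,\dots,z_m=k$ within $\mathrm{pa}(i)$ from a moved node to $k$. Restrict to this path and $i$. There $u$ is shielded and is the only moved node. If $z_1\to u$, then $m=1$, and (7) gives the leading term $-h_ux_{iu}x_{uk}$ of $D_{ik}$. If $u\to z_1$, put $P=\{z_0,\dots,z_m\}$. As in Lemma 8, $(\Sigma_{PP}^{-1})_{uk}=-x_{uz_1}(\Sigma_{PP}^{-1})_{z_1k}$. Equations (7) and (13) give

$$D_{ik}=\big(-2h_ux_{iu}x_{uz_1}+O(|x|^3)\big)(\Sigma_{PP}^{-1})_{z_1k}.$$

The last factor begins with $1$ if $m=1$. Otherwise it begins with $-\kappa\,x_{z_1z_2}\cdots x_{z_{m-1}z_m}$, where $\kappa\ne0$ is the path coefficient computed in Lemma 8.

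It remains to treat the case where the only exchange meeting $J_{ki}$ swaps $k$ and $i$. Both nodes are then shielded. If a second directed path joins them, Lemma 7(a) gives a node $y$ with $k\to y\to i$. On these three nodes, $D_{ik}=-h_ix_{iy}x_{yk}+O(|x|^3)$, which is nonzero.

Otherwise no child of $k$ is a parent of $i$. By Lemma 7(a), $\xi_k$ is then also the residual of $X_k$ given the other parents of $i$. Equation (7) yields

$$D_{ik}=(h_i+h_k)\frac{\operatorname{Cov}(\xi_k,X_i)}{\operatorname{Var}\xi_k}=0.$$

The response is $A_{ik}\int_0^He^{-d_ks-d_i(H-s)}ds$, and the integral is symmetric in the two rates. So this exchange preserves the response. When (a) fails, the invariance argument covers all other moves, which proves the exception. □

### A.8 Feedback

*Proof of Proposition 3.* Let $G'$ have no two-cycles. At $\Sigma=I$, each edge equation involves exactly one edge coefficient. Hence $A_{G'}(d,\Sigma)$ is uniquely defined near $I$, for complex $d$ as well, and equals $-\operatorname{diag}(d)+O(\|\Sigma-I\|\,\|d\|)$.

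Suppose its spectrum is $-\mathcal R$, with $\mathcal R$ near a fixed list of distinct positive numbers. Gershgorin's theorem, with its count of eigenvalues in each union of discs, first bounds $d$ and then places it near an ordering $r'$ of $\mathcal R$. The implicit function theorem gives exactly one such $d$ for each $r'$, analytic in $(r',\Sigma)$.

All complex competitors near $\Sigma=I$ are therefore indexed by pairs $(G',r')$. With these labels, the construction of $\Sigma_M$, property (P1) and Lemma 6 remain valid, because induced paths are acyclic and have $d=r'$. Under the hypotheses, every edge lies in an induced three-node path, and Lemma 6 allows no relabelling. Omitting an adjacency is excluded by (8). Every other pair $(G',r')$ with at most as many edges thus has a nonzero analytic residual. Hence a nonempty open set of real parameters has no competitor, even a complex one.

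By Chevalley's theorem, the complex parameters that admit a competitor form a constructible set. It misses a Zariski-dense set, so it lies in a proper algebraic subset. □

## B Statistical proofs

For each skeleton, exclude the coordinate hyperplanes. For each pair of labelled graphs with finite contact order, also exclude the zero set of the lowest homogeneous part of $\Sigma_M-\Sigma_{M'}$. The union is the proper algebraic set used in Section 4.3. By compactness, uniformly over the patterns and for small $\epsilon$,

$$\|\Sigma_M(\epsilon\theta)-\Sigma_{M'}(\epsilon\theta)\|\asymp\epsilon^{\omega(M,M')}. \tag{16}$$

*Proof of Theorems 4 and 5.* We first check that $L(v)$ is the largest contact order among relabellings of $G$ that change $d_v$. By Lemma 6, an order above two requires $v$ to exchange within its pair or to move together with another shielded node. Corollary 9 then bounds the order by (4), and a transposition attains the bound.

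*Upper bounds.* Changing the pattern cannot remove the separation in (16). The map $\Sigma_{M'}$ is Lipschitz, and $x$ is a subvector of the correlation matrix. The triangle inequality therefore gives

$$\|\Sigma_M(\epsilon\theta)-\Sigma_{M'}(\epsilon\theta)\|\le c_4\|\Sigma_M(\epsilon\theta)-\Sigma_{M'}(\epsilon\theta')\|$$

for every pattern $\theta'$. Models with different skeletons are at distance at least $c_5\epsilon$, because edge correlations have order $\epsilon$ and the others are $O(\epsilon^2)$.

Let $\widehat\Sigma$ be the sample correlation matrix, computed with the known zero mean. Choose $(M',\theta')$ to minimize $\|\widehat\Sigma-\Sigma_{M'}(\epsilon\theta')\|$, searching only over labellings of $G$ when the graph is known. The fit lies within $2\|\widehat\Sigma-\Sigma\|$ of the true correlation matrix $\Sigma$. So if $k\ge1$ and $\|\widehat\Sigma-\Sigma\|\le c_6\epsilon^k$, with $c_6$ small, then $M'$ has the true skeleton and $\omega(M,M')>k$.

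By Bernstein's inequality for Gaussian products, this event fails with probability at most $c_2e^{-c_3N\epsilon^{2k}}$. Taking $k=L(v)$ gives the upper bound in Theorem 4. Taking $k=\Lambda(G)$ and applying Proposition 11 gives the upper bound in Theorem 5.

*Lower bounds.* Take two unit-variance models with a common pattern and contact order $k$. Their covariances are near $I$. The Gaussian divergence formula and (16) therefore bound their $N$-sample Kullback–Leibler divergence by $c_1N\epsilon^{2k}$. Any test between two laws has worst-case error at least $\frac14e^{-\mathrm{KL}}$ (Tsybakov, 2009, Theorem 2.2).

For Theorem 4, use a transposition attaining $L(v)$. If $L(v)=\infty$, the two laws coincide and the error is at least $1/2$. For Theorem 5 with $\Lambda(G)>4$, the maximum in (6) is attained by such a transposition or by a reversal from Lemma 10. For the three-node chain, use the reversed chain with its end rates exchanged, whose contact order is four by (10). □
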